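# Dueling Bandit Problems with History: The Minimax Regret of Every Comparison Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the dueling bandit problem when some pairs of arms have been compared before the algorithm starts. For transitive preferences, we determine the minimax regret up to universal constants for every number of arms $K$, every horizon $n$ and every fixed pattern of historic comparisons. It is of order $n\max_{|S|\ge2}\sqrt{|S|/(n+H(S))}$, capped at $n$, where $H(S)$ counts the historic duels inside a set $S$ of arms. A polynomial-time algorithm attains this rate, although the rate is NP-hard to approximate. When only a Condorcet winner is assumed, a different formula gives the minimax regret up to a factor $O(\sqrt{\ln K})$. The two models have the same minimax rate without history, but history can separate them by a factor of order $\sqrt K$.

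## 1 Introduction

In many applications, the only reliable feedback is a preference between two alternatives. The dueling bandit problem [19] models this situation: the algorithm picks two arms at each step and observes which one wins. Such systems often inherit comparisons that were collected for some other purpose. For example:

- A search team has run many interleaving tests between its ranking functions. A few pairs were tested at length, and most were never tested.
- A leaderboard has extensive votes on its current language models, and a new model is added.
- A panel has compared every pair of products once, which is too little to settle any single pair.

Shivaswamy and Joachims [17] introduced bandits with history for numerical rewards. They proposed dueling bandits and lower bounds as directions for further work. For numerical rewards with $H_j$ historic pulls of arm $j$, the minimax regret is now known up to logarithmic factors [8, 16]. It is governed by $n\max_J\sqrt{|J|/(n+\sum_{j\in J}H_j)}$. There are also results for linear bandits [7] and for parametric preference models [1, 5].

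These results use history to estimate the values of the arms. A general preference model has no such values, and what a duel says about an arm depends on the unknown strength of its opponent. Without history, the minimax dueling regret is $\Theta(\sqrt{Kn})$ for $n\ge K$ (see [10, 15] for upper bounds). We know of no characterization for a given history. Related is the work on fixed comparison graphs, where independent sets obstruct both noiseless maximum finding [18] and the estimation of preference matrices [14].

This paper gives the characterization. Our main result settles the transitive model of [19] with no logarithmic gap. It implies, for instance, that a single historic duel per pair gives regret $O(n^{3/4})$, however many arms there are. We also treat the Condorcet model, where that same history does not improve the rate at all.

## 2 Problem Definition and Notation

There are $K\ge2$ arms. Arm $i$ wins a duel against arm $j$ with probability $1/2+\epsilon_{ij}$, where $\epsilon_{ij}=-\epsilon_{ji}$ is unknown. Outcomes of different duels are independent.

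A *Condorcet instance* has a best arm $*$ with $\Delta_j:=\epsilon_{*j}\ge0$ for all $j$. A *transitive instance* has an unknown ordering of the arms, headed by $*$, such that $\epsilon_{ij}\ge0$ whenever $i\succ j$, and

$$\max(\epsilon_{ij},\epsilon_{jk})\le\epsilon_{ik}\le\epsilon_{ij}+\epsilon_{jk}\qquad\text{whenever } i\succ j\succ k. \tag{1}$$

The two inequalities are called strong transitivity and the triangle inequality. Both hold in the Bradley–Terry and Thurstone models.

The history contains the outcomes of $H_{ij}=H_{ji}$ duels between each pair $i\ne j$. As in [17], these counts are fixed and arbitrary. We write $H(S)$ for the number of historic duels with both arms in $S$, and $H(v,B):=\sum_{i\in B}H_{vi}$.

At time $t$ the algorithm plays a duel $(a_t,b_t)$, where $a_t=b_t$ is allowed. Its regret is

$$R_n:=\mathbf E\sum_{t=1}^n\frac{\Delta_{a_t}+\Delta_{b_t}}2 .$$

Our bounds involve two quantities:

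$$\psi_n:=\min\left\{1,\ \max_{|S|\ge2}\sqrt{\frac{|S|}{n+H(S)}}\right\},\qquad 
\phi_n:=\min\left\{1,\ \max_{v,\ B\not\ni v}\sqrt{\frac{|B|}{n+H(v,B)}}\right\}.$$

The first looks for a poorly sampled set of arms, and the second for a poorly sampled star. The letter $C$ denotes a universal constant that may change from line to line.

## 3 Lower Bounds

We begin with the limits that apply to all algorithms.

**Theorem 1** *Fix any history counts, any horizon $n$ and any algorithm.*

*(a) Some transitive instance has $R_n\ge n\psi_n/40$.*

*(b) Some Condorcet instance has $R_n\ge n\phi_n/40$.*

**Proof** Let $J$ be uniform among $a_1,b_1,\dots,a_n,b_n$, so that $R_n=n\mathbf E[\Delta_J]$. We will only use the fact that $J$ is chosen from the observed data and independent randomness.

For laws $\mathbf P_0,\mathbf P_i$ of the data and events $E_i$, Pinsker's and Jensen's inequalities give

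$$\left|\operatorname{avg}_i\mathbf P_i[E_i]-\operatorname{avg}_i\mathbf P_0[E_i]\right|\le\sqrt{\tfrac12\operatorname{avg}_i\mathrm{KL}(\mathbf P_0,\mathbf P_i)}. \tag{2}$$

By the chain rule, each divergence is the $\mathbf P_0$-expected sum of the Bernoulli divergences of all historic and online duels. We use $\mathrm{kl}(x,y)\le6(x-y)^2$ for $y\in[1/4,3/4]$.

(a) Let $S$ attain the maximum in $\psi_n$ and put $\Delta=\psi_n/10$. Under $\mathbf P_0$, arms in $S$ beat arms outside $S$ with probability one, and all other pairs tie. For $i\in S$, obtain $\mathbf P_i$ by setting $\epsilon_{ij}=\Delta$ for all $j\in S\setminus\{i\}$. This instance is transitive, and all its arms other than $i$ have gap at least $\Delta$.

A duel inside $S$ contributes to two of the divergences, and any other duel contributes to none. The average divergence is thus at most $12\Delta^2(n+H(S))/|S|\le0.12$. By (2),

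$$\operatorname{avg}_i\mathbf P_i[J=i]\le 1/|S|+1/4\le3/4 .$$

Hence $\mathbf E_i[\Delta_J]\ge\Delta/4$ for some $i$.

(b) Let $(v,B)$ attain the maximum in $\phi_n$ and put $\Delta=\phi_n/10$. Under $\mathbf P_0$, set $\epsilon_{vi}=\Delta$ for $i\in B$. Arms in $B\cup\{v\}$ beat all remaining arms with probability one, and all other pairs tie. The best arm is $v$. For $i\in B$, obtain $\mathbf P_i$ by reversing the sign of $\epsilon_{vi}$. Now the best arm is $i$, and $v$ has gap $\Delta$.

The average divergence is at most $24\Delta^2(n+H(v,B))/|B|\le0.24$. By (2),

$$\mathbf P_0[J\ne v]+\operatorname{avg}_i\mathbf P_i[J=v]\ge1/2 .$$

So one of these instances has $\mathbf E[\Delta_J]\ge\Delta/4$. ∎

The instances in (a) are limits of Bradley–Terry instances in which the strengths outside $S$ tend to zero. By continuity, (a) also bounds the supremum of the regret over Bradley–Terry instances.

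## 4 Algorithms and Analysis

We first treat Condorcet instances, where it is enough to use the history one pair at a time. We then turn to transitive instances, where weak evidence from many pairs must be combined.

### 4.1 HEXP: Exponential Weights with Historic Data

Call a pair *covered* if $H_{ij}\ge1/(2\phi_n^2)$. Let $d$ be the largest number of uncovered pairs that share an arm. Define a skew-symmetric matrix $M$ by taking $M_{ij}$ to be the historic estimate of $\epsilon_{ij}$ on covered pairs, and $M_{ij}=\epsilon_{ij}$ elsewhere. Algorithm 1 adds these estimates to exponential-weights play of the kind used in [10].

> **Algorithm 1 – HEXP**
>
> If $d=0$, find a distribution $p$ with $Mp\le0$ and always draw both arms from $p$.
>
> Otherwise let $\eta=\sqrt{\ln K/(nd)}$. At time $t$, draw $a_t,b_t$ independently from $p_{t,i}\propto\exp(-\eta\sum_{u<t}\ell_{u,i})$. Set $\ell_{t,i}=1/2-M_{ib_t}$ if $i=b_t$ or $\{i,b_t\}$ is covered. For all other $i$, set $\ell_{t,i}=\mathbf 1\{a_t=i\text{ and }a_t\text{ loses}\}/p_{t,i}$.

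The distribution $p$ exists because a skew-symmetric game has value zero.

**Theorem 2** *On every Condorcet instance, HEXP satisfies $R_n\le4n\phi_n\sqrt{\ln K}$.*

**Proof** Since $R_n\le n/2$, we may assume $\phi_n<1$. Applying the definition of $\phi_n$ to a star of $d$ uncovered pairs gives $d\le n\phi_n^2+d/2$. Thus $d\le2n\phi_n^2$.

Each error $\epsilon_{*j}-M_{*j}$ is centered and sub-Gaussian with variance proxy at most $\phi_n^2/2$. Their maximum has expectation at most $\phi_n\sqrt{\ln K}$, so

$$R_n\le n\phi_n\sqrt{\ln K}+\mathbf E\sum_t(Mp_t)_* .$$

If $d=0$, the last sum is nonpositive. Otherwise we use the standard inequality for exponential weights with nonnegative losses [6, proof of Theorem 3.1]:

$$\sum_t\big(\langle p_t,\ell_t\rangle-\ell_{t,*}\big)\le\frac{\ln K}\eta+\frac\eta2\sum_t\sum_ip_{t,i}\ell_{t,i}^2 .$$

Given the past and $b_t$, the mean of $\ell_{t,i}$ is $1/2-M_{ib_t}$, and the mean of $\sum_ip_{t,i}\ell_{t,i}^2$ is at most $1+d\le2d$. Since $p_t^\top Mp_t=0$, taking expectations gives

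$$\mathbf E\sum_t(Mp_t)_*\le2\sqrt{nd\ln K}\le\sqrt8\,n\phi_n\sqrt{\ln K}.\qquad∎$$

### 4.2 PIVOT: Pooling Weak Evidence

For transitive instances, we will use the history to build a short list that contains a nearly best arm. The basic step tests arms against randomly chosen pivots. An arm earns credit for its wins, loses credit for its losses, and pays a small fee for every duel. Wins and losses cancel on average over the choice of pivot, so the fees force progress. The best arm is unlikely to run out of credit unless some pivot is almost as good.

Random pivots are a familiar tool in ranking and clustering [2]. The credits let us use them when no individual pair can be resolved.

The input is a set $S$ of $m$ arms, a fee $\theta>0$, and a batch of duels with $h_{ij}\le\theta^{-2}$ duels for each pair. Let $h(U)$ count the batch duels inside $U$. Let $Y_{ij}$ be the wins minus the losses of $i$ against $j$ in the batch, and let $Z_{ij}$ be $Y_{ij}$ clipped to $[-2/\theta,2/\theta]$.

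> **Algorithm 2 – PIVOT**
>
> Make every arm of $S$ active, with credit $1/\theta$. While more than $m/2$ arms are active:
>
> 1. Draw an active arm $j$ uniformly at random. Mark it as a pivot and deactivate it.
> 2. Add $Z_{ij}-\theta h_{ij}$ to the credit of every active arm $i$.
> 3. Deactivate every arm whose credit is at most zero.

The outcomes for a pair are read only when one of its two arms is the pivot.

**Lemma 3**

*(a) Fix the batch outcomes and $Q>0$. Let $\tau$ count the pivots drawn before the procedure ends or the active set $U$ first satisfies $2h(U)<Q|U|$. Then $\mathbf E[\tau]\le4m/(\theta^2Q)$. Any fixed arm is among these pivots with probability at most $8/(\theta^2Q)$.*

*(b) Suppose the batch outcomes are drawn from a transitive instance. Let $w$ be the best arm of $S$, let $x\ge\theta$, and put $G_x:=\{j\in S:\epsilon_{wj}<x\}$. Then*

$$\mathbf P[\text{no pivot lies in }G_x\text{, and }w\text{ ends inactive}]\le e^{-x/\theta}.$$

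**Proof** (a) Consider the total credit of all $m$ arms, where a credit is frozen once its arm is inactive. The total starts at $m/\theta$. An update lowers a positive credit by at most $3/\theta$, so the total never falls below $-3m/\theta$.

Since $Z$ is skew-symmetric, a step with active set $U$ changes the total in expectation by

$$\frac1{|U|}\sum_{j\in U}\sum_{i\in U\setminus\{j\}}(Z_{ij}-\theta h_{ij})=-\frac{2\theta h(U)}{|U|}.$$

This is at most $-\theta Q$ in each of the first $\tau$ steps. As $\tau\le m$ is a stopping time, $\theta Q\,\mathbf E[\tau]\le4m/\theta$. Each step selects a fixed arm with probability at most $2/m$, which gives the second claim.

(b) Suppose $w$ is active and a pivot $j\notin G_x$ is drawn. The duels between $w$ and $j$ have not been read. Put $V=Y_{wj}-\theta h_{wj}$. Hoeffding's lemma and $\epsilon_{wj}\ge x\ge\theta$ give

$$\mathbf E[e^{-2xV}]\le\exp\big(h_{wj}(-4x\epsilon_{wj}+2x^2+2x\theta)\big)\le1 .$$

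The credit of $w$ changes by $Z_{wj}-\theta h_{wj}\ge\min(V,1/\theta)$. Therefore

$$e^{-x(Z_{wj}-\theta h_{wj})}\le\max\left(e^{-xV},\tfrac12\right)\le\tfrac12\left(1+e^{-2xV}\right),$$

and the right side has mean at most one.

Let $c_w$ be the credit of $w$, frozen as soon as a pivot in $G_x$ is drawn. We have shown that $e^{-xc_w}$ is a nonnegative supermartingale, and it starts at $e^{-x/\theta}$. On the event in the statement, $w$ is not a pivot because $w\in G_x$. Its credit therefore ends at or below zero, and the supermartingale ends at or above one. Markov's inequality completes the proof. ∎

### 4.3 SHORTLIST: Reducing the Number of Arms

We now apply PIVOT repeatedly with geometrically varying accuracy, in the spirit of median elimination and knockout tournaments [11, 12]. Unlike those methods, we cannot request fresh samples for each pass.

We obtain unread data in two ways. While there are very many arms, we discard the pivots, which removes every duel that has been read. Once few arms remain, we keep the pivots and divide the remaining duels among the passes.

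Let $r_k=(4/3)^k$. Fix a universal integer $k_0$ such that $\sum_{k\ge k_0}r_k^{-1/6}\le1$ and, for all $k\ge k_0$,

$$r_k\ge20,\qquad r_k^{5/6}\ge64(k+3),\qquad(4/5)^{r_k^{1/3}}\le r_k^{-1/2}. \tag{3}$$

The procedure has integer parameters $D,s\ge1$. It keeps only the first $\min(H_{ij},D)$ historic duels of each pair. Let $H^D(U)$ count the kept duels inside $U$, and call $U$ *dense* if

$$H^D(U)\ge\frac{D|U|^2}{4s}.$$

The fees are $\theta_k=r_k^{-1/12}D^{-1/2}$, so no pair has more than $\theta_k^{-2}$ kept duels.

> **Algorithm 3 – SHORTLIST$(D,s)$**
>
> Independently give each kept duel color $k\ge k_0$ with probability $r_k^{-1/6}$, and no color with the remaining probability. Start with $S$ equal to the set of all arms.
>
> While $|S|\ge r_{k_0}s$, find $k$ with $r_ks\le|S|<r_{k+1}s$ and make one pass with fee $\theta_k$:
>
> - **Early pass** ($r_k\ge D$). Run PIVOT on all kept duels inside $S$. Independently draw a uniform subset of $S$ of size $\lfloor|S|/4\rfloor$. Replace $S$ by the active arms together with the non-pivots of this subset.
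> - **Late pass** ($r_k<D$). Run PIVOT on the duels of color $k$ inside $S$. If there are more than $|S|/4$ pivots, return $S$. Otherwise replace $S$ by the active arms together with the pivots.
>
> Return $S$, or one arbitrary arm if $S$ is empty.
>
> If a pivot is ever about to be drawn from an active set that is not dense, stop and report failure.

**Theorem 4** *Consider a transitive instance and any $D,s\ge1$. Let $A$ be the event that SHORTLIST does not fail, and let $I$ be its output. Then*

$$\mathbf E\Big[\mathbf 1_A\min_{j\in I}\Delta_j\Big]\le\frac C{\sqrt D},\qquad\mathbf E\big[\mathbf 1_A\sqrt{|I|}\big]\le C\sqrt s .$$

*If every set of at least $s$ arms is dense, SHORTLIST never fails.*

**Proof** In pass $k$, pivots are drawn from sets of more than $r_ks/2\ge s$ arms. This proves the last claim.

Each replacement leaves at most $3|S|/4$ arms. Hence $k$ strictly decreases from pass to pass, and all early passes come first. After an early pass, no duel between two remaining arms has been read. Different late passes use different colors. Conditionally on the colors and on everything that precedes a pass, its batch outcomes therefore have their original distribution. So Lemma 3(b) applies to every pass.

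*Quality of the list.* Suppose pass $k$ replaces a set whose best arm is $w$ by a set whose best arm is $w'$. Define its loss as $L_k=\epsilon_{ww'}$, with $L_k=1/2$ if the new set is empty. Put $L_k=0$ if no replacement with index $k$ takes place. By the triangle inequality,

$$\mathbf 1_A\min_{j\in I}\Delta_j\le\sum_kL_k .$$

By strong transitivity, $L_k\ge x>0$ implies that the new set is disjoint from $G_x$.

A late pass retains its pivots and its active arms. Lemma 3(b) gives $\mathbf P[L_k\ge x]\le e^{-x/\theta_k}$ for $x\ge\theta_k$. Thus $\mathbf E[L_k]\le2\theta_k$.

In an early pass, every set $U$ from which a pivot is drawn is dense, so $2H^D(U)/|U|\ge Dr_k/4$. By Lemma 3(a), a fixed arm becomes a pivot with probability at most $32r_k^{-5/6}$. Fix $x\ge\theta_k$, let $g=\lceil r_k^{1/3}\rceil$, and fix $G'\subseteq G_x$ of size $\min(g,|G_x|)$. The probability that $G'$ contains a pivot is at most $64r_k^{-1/2}$. If it contains none, $L_k\ge x$ can occur only as follows.

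- When $|G_x|\le g$, we have $G'=G_x$, and $w$ must end inactive with no pivot in $G_x$. This has probability at most $e^{-x/\theta_k}$.
- When $|G_x|>g$, the random subset must miss $G'$. It contains at least a fifth of $S$, so this has probability at most $(4/5)^g\le r_k^{-1/2}$.

Hence $\mathbf P[L_k\ge x]\le e^{-x/\theta_k}+65r_k^{-1/2}$. Since $L_k\le1/2$, integration gives $\mathbf E[L_k]\le2\theta_k+33r_k^{-1/2}$. Summing two geometric series,

$$\sum_k\mathbf E[L_k]\le2\sum_{k\ge k_0}\theta_k+33\sum_{k:\,r_k\ge D}r_k^{-1/2}\le\frac C{\sqrt D}.$$

*Size of the list.* If there is a late pass, let $S^\circ$ be the set at the start of the first one. It is independent of the colors, and $|S^\circ|\le4Ds/3$.

Call the coloring *balanced* if, for every $k\ge k_0$, every dense $U\subseteq S^\circ$ of size $u>r_ks/2$ contains at least $r_k^{-1/6}Du^2/(8s)$ duels of color $k$. For fixed $k$ and $U$, this count is binomial. Its mean is at least twice the required number, and so at least $r_k^{5/6}Du/8$. By the Chernoff bound and (3), the requirement fails with probability at most

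$$\exp(-r_k^{5/6}Du/64)\le e^{-(k+3)Du}.$$

There are at most $(e|S^\circ|/u)^u\le(4D)^u\le e^{3Du}$ such sets of size $u$. The coloring is therefore unbalanced with probability at most $\sum_{k\ge k_0}\sum_{u\ge1}e^{-kDu}\le e^{-D}$.

Given a balanced coloring, Lemma 3(a) covers all pivots of late pass $k$ with $Q=r_k^{5/6}D/8$. Their expected number is at most $32|S|r_k^{-2/3}$. By Markov's inequality, this pass returns $S$ unchanged with probability at most $128r_k^{-2/3}$. Any list returned after the loop ends has fewer than $r_{k_0}s$ arms. Altogether,

$$\mathbf E\big[\mathbf 1_A\sqrt{|I|}\big]\le\sqrt{r_{k_0}s}+e^{-D}\sqrt{4Ds/3}+\sum_{k\ge k_0}128\,r_k^{-2/3}\sqrt{r_{k+1}s}\le C\sqrt s.\qquad∎$$

### 4.4 HPIVOT: A Minimax Optimal Algorithm

The online phase uses one published result. For $m$-armed bandits with losses in $[0,1]$ chosen by an adaptive adversary, the Poly-INF algorithm has expected regret at most $C\sqrt{mn}$ against any fixed arm [4, 6].

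*Sparring* [3, 10, 15] on a list $I$ lets two independent copies of this algorithm choose $a_t$ and $b_t$. A copy receives loss one when its side loses the duel, and zero otherwise. Let $w$ be the best arm of $I$. Adding the two guarantees against $w$, the terms $\epsilon_{a_tb_t}$ and $\epsilon_{b_ta_t}$ cancel, which leaves

$$\mathbf E\sum_t(\epsilon_{wa_t}+\epsilon_{wb_t})\le C\sqrt{|I|n}.$$

By (1), $\Delta_j\le\Delta_w+\epsilon_{wj}$ for $j\in I$. So, given $I$, the regret of sparring is at most

$$n\min_{j\in I}\Delta_j+C\sqrt{|I|n}. \tag{4}$$

> **Algorithm 4 – HPIVOT**
>
> Let $H_{\min}=\min_{i\ne j}H_{ij}$.
>
> If $H_{\min}\ge2n$, put $D=\lfloor H_{\min}/2\rfloor$ and $I=\text{SHORTLIST}(D,2)$. Estimate $(\epsilon_{ij})_{i,j\in I}$ by a matrix $M$, using the next $D$ historic duels of each pair. Always draw both arms from a distribution $p$ on $I$ with $Mp\le0$.
>
> Otherwise, run SHORTLIST$(D,4\lceil n/D\rceil)$ for the powers of two $D\le n$ in decreasing order. Let $I$ be the output of the first run that does not fail, or the set of all arms if every run fails. Run sparring on $I$.

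The running time is polynomial in $K$, $n$ and the size of the history. The algorithm never computes $\psi_n$.

**Theorem 5** *On every transitive instance, HPIVOT satisfies $R_n\le Cn\psi_n$.*

**Proof** Suppose first that $H_{\min}\ge2n$. A set of $u\ge2$ arms has $Du(u-1)/2$ kept duels and is dense, so SHORTLIST does not fail. The duels used for $M$ are independent of $I$. With $w$ the best arm of $I$,

$$\sum_jp_j\Delta_j\le\Delta_w+\sum_jp_j\epsilon_{wj}\le\Delta_w+\max_{j\in I}(\epsilon_{wj}-M_{wj}).$$

Given $I$, the maximum has mean at most $\sqrt{\ln|I|/(2D)}\le\sqrt{|I|/D}$. Theorem 4 now gives $R_n\le Cn/\sqrt D$. The least sampled pair shows that $\psi_n^2\ge2/(n+H_{\min})\ge4/(9D)$, which settles this case.

Now suppose $H_{\min}<2n$, so that $\psi_n^2\ge2/(3n)$. We may assume $\psi_n^2\le1/2$, since $R_n\le n/2$ always holds. Let $D^\circ$ be the largest power of two not exceeding $1/(2\psi_n^2)$. Then $1/(4\psi_n^2)\le D^\circ\le n$.

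We claim that the run with $D=D^\circ$ and $s=4\lceil n/D\rceil$ cannot fail. By the definition of $\psi_n$, every set $V$ of at least $s/2$ arms satisfies

$$H(V)\ge|V|/\psi_n^2-n\ge2D|V|-n\ge D|V|. \tag{5}$$

Take a set $U$ of exactly $s$ arms, and a maximal matching among its pairs with $H_{ij}\ge D$. If the matching has at least $s/4$ pairs, then $H^D(U)\ge Ds/4$. Otherwise more than $s/2$ arms are unmatched. All duels among them are kept, so (5) gives $H^D(U)\ge Ds/2$.

For a set $U$ of $u\ge s$ arms, averaging over its subsets of size $s$ now gives

$$H^D(U)\ge\frac{Ds}4\cdot\frac{u(u-1)}{s(s-1)}\ge\frac{Du^2}{4s}.$$

Every such set is dense, and the claim follows from Theorem 4.

The selected list therefore comes from a run with $D\ge D^\circ$. For the analysis, imagine that all these runs are carried out. Since (4) is nonnegative, its value for the selected list is at most its sum over those runs that do not fail. This step needs no independence between runs. Theorem 4 and $s\le8n/D$ give

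$$R_n\le\sum_{D=D^\circ,\,2D^\circ,\,4D^\circ,\dots}\frac{Cn}{\sqrt D}\le\frac{Cn}{\sqrt{D^\circ}}\le Cn\psi_n.\qquad∎$$

Combining this with Theorem 1(a) gives our main result.

**Corollary 6** *For all $K\ge2$, all $n\ge1$ and all history counts,*

$$\frac{n\psi_n}{40}\ \le\ \inf_{\text{algorithms}}\ \sup_{\text{transitive instances}}R_n\ \le\ Cn\psi_n .$$

The horizon need not be known. Since $\sqrt n\,\psi_n$ is nondecreasing, we have $m\psi_m\le\sqrt{mn}\,\psi_n$ for $m\le n$. Restarting on epochs of lengths $1,2,4,\dots$, each time with the original history, thus costs only a constant factor.

The result also covers best-arm selection. The proof of Theorem 1 applies to any final recommendation, and HPIVOT can recommend a random arm from its own plays. So the minimax expected gap after $n$ fresh duels is $\Theta(\psi_n)$.

## 5 Examples

### 5.1 What is a round robin worth?

Suppose each pair has $h$ historic duels. Minimizing $n/m+h(m-1)/2$ over $2\le m\le K$ gives $\psi_n$, and the full star gives $\phi_n$:

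$$n\psi_n\asymp\frac n{\sqrt{1+n/K+\sqrt{nh}+h}},\qquad n\phi_n\asymp\frac n{\sqrt{1+n/K+h}} .$$

For $n\ge K$, the minimax rates are as follows.

| Duels per pair | Transitive | Condorcet, up to $\sqrt{\ln K}$ |
|---|---|---|
| $h\le n/K^2$ | $\sqrt{Kn}$ | $\sqrt{Kn}$ |
| $n/K^2\le h\le n/K$ | $n^{3/4}h^{-1/4}$ | $\sqrt{Kn}$ |
| $n/K\le h\le n$ | $n^{3/4}h^{-1/4}$ | $n/\sqrt h$ |
| $h\ge n$ | $n/\sqrt h$ | $n/\sqrt h$ |

Over a wide range, the transitive rate falls as the fourth root of the amount of history. For $h=1$ it is $\min(\sqrt{Kn},n^{3/4})$ for every $K$, including $K$ far larger than $n$.

### 5.2 Can a better design do more?

Consider any history with an average of $h$ duels per pair. A uniformly random set of $m$ arms contains $hm(m-1)/2$ duels on average, so some set of that size contains no more. Hence $\psi_n$ is at least its round-robin value. No design fixed in advance improves on the transitive rates above.

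### 5.3 What if some pairs were never compared?

Let $n\ge K$, and take a graph on the arms that is not complete. Give each edge at least $n$ historic duels and all other pairs none. Let $\alpha$ be the independence number, and let $d$ be the maximum degree of the complement graph.

A set spanning $q$ edges has at most $\alpha+q\le\alpha(1+q)$ arms. A star containing $q$ edges of the graph has at most $d+q\le d(1+q)$ leaves. Both bounds are attained with $q=0$, so

$$n\psi_n=\sqrt{\alpha n},\qquad n\phi_n=\sqrt{dn}.$$

When one new arm joins a fully compared field, $\alpha=2$ and $d=K-1$. The minimax regret is then $\Theta(\sqrt n)$ for transitive instances. For Condorcet instances it remains $\Theta(\sqrt{Kn})$, however long the history is.

Approximating $\alpha$ within a constant factor is NP-hard [20]. By Corollary 6, the same is true of the transitive minimax regret, even though HPIVOT attains its order in polynomial time.

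## 6 Discussion

Neither inequality in (1) can be dropped from Corollary 6. The instances in Theorem 1(b) are totally ordered and satisfy the triangle inequality, so the new-arm example shows that strong transitivity is needed.

For the triangle inequality, take $K$ even and $n\ge K$. Let the graph of Section 5.3 be two disjoint cliques of equal size, so that $\alpha=2$. Under $\mathbf P_0$, all pairs tie. Under $\mathbf P_i$, arm $i$ instead beats the opposite clique by $\Delta=\sqrt{K/n}/10$. These instances are strongly transitive, and the average divergence is at most $0.12$. Averaged over $i$, the event that $J$ lies in the clique opposite to $i$ has $\mathbf P_0$-probability $1/2$. By (2), some instance has $R_n\ge\sqrt{Kn}/40$, whereas $n\psi_n=\sqrt{2n}$.

Both of our complexity measures have relatives elsewhere. The independence number also governs bandits with side observations [13], where the graph describes online feedback rather than past data. The role of stars resembles the unilateral coverage condition for offline zero-sum games [9].

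## 7 Conclusions

We determined the worst-case value of every fixed comparison history in the transitive dueling bandit problem, up to universal constants, and attained it with a polynomial-time algorithm. With only a Condorcet winner, the value of history is governed by stars instead of sets and can be far smaller.

The Condorcet bounds still differ by a factor of order $\sqrt{\ln K}$, and the constant in Theorem 5 is large and has not been optimized. The rate under strong transitivity alone remains open, as does the case where the historic counts depend on earlier outcomes.
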